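# Soft Robust MDPs at Any Discount Factor: Hidden Convexity, Polynomial-Time Planning, and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinary Markov decision process (MDP) can be solved in polynomial time, however close its discount factor $\gamma$ is to one. The standard guarantees for robust and risk-sensitive MDPs instead grow with $1/(1-\gamma)$, which can be exponential in the input length. This paper studies when that gap can be closed for soft robust MDPs. We show that the KL-soft robust MDP, or equivalently the MDP with recursive entropic risk, can be solved to accuracy $\epsilon$ in time polynomial in the model size, $\log\frac1{1-\gamma}$, $\log\frac1\epsilon$ and the risk parameter $\beta$. No ergodicity assumption is needed. We then classify all smooth $\phi$-divergence penalties whose curvature follows power laws at zero and infinity. The algorithm applies whenever the curvature lies between that of KL and that of symmetrized KL. Every other such penalty is at least as hard as simple stochastic games, even for constant $\beta$. The hard side includes the $\chi^2$, Hellinger, Jensen–Shannon and reverse KL penalties. The problem also becomes hard when the KL penalty is replaced by a KL ball of any fixed radius.

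## 1 Introduction

A policy computed from an inaccurate model can perform poorly on the real system. Robust and risk-sensitive decision-making guard against this by giving extra weight to unfavorable transitions. Such protection matters most over long horizons, where small modeling errors accumulate, and long horizons are also where these problems are most expensive to solve.

Robust MDPs (RMDPs) let an adversary choose transitions from an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). A single robust Bellman update can often be computed quickly (Ho et al., 2022), but the bounds on the number of value or policy iterations scale with the horizon $1/(1-\gamma)$. For ordinary MDPs, linear programming replaces this factor by a power of its logarithm. Grand-Clément and Petrik (2022) sought a robust counterpart and found a convex formulation, but its coefficients are too large to give a polynomial-time algorithm. General RMDPs also contain the simple stochastic games of Condon (1992), for which, to our knowledge, no polynomial-time algorithm is known.

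Risk-sensitive MDPs apply a risk measure at each transition (Ruszczyński, 2010). Zhang, Hu and Li (2024) proved that a formulation of this kind is equivalent to the *soft* RMDP, in which the adversary pays a penalty for changing the model. For the KL penalty they introduced an exponentially transformed value function, the Z-function, and built a learning algorithm on it. They argued that the KL-soft problem is a more tractable substitute for the constrained one, and they left other penalties to future work. Their iteration bounds, like those for constrained RMDPs, are polynomial in the horizon.

This raises two questions. Is the KL-soft problem easier in the sense of computational complexity? If so, does the advantage come from using a penalty, or from using KL in particular?

**Our Contributions:** We first give an algorithm for the KL-soft RMDP whose running time is polylogarithmic in the horizon and the inverse accuracy (Theorem 2 and Corollary 1). To our knowledge, it is the first such algorithm for discounted recursive entropic risk. The Bellman inequalities are convex in the Z-function, but writing that function down can take exponentially many bits. We avoid this by allowing the agent to retire for a lump sum. With a suitable lump sum, all undetermined values lie in a short interval and the largest one is unaffected by retirement. The values can therefore be found one state at a time.

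We then show that few penalties share this property. Among regular $\phi$-divergences, the algorithm covers those with
$$c\le x\phi''(x)\le C(1+1/x),$$
and every other one is at least as hard as simple stochastic games (Theorems 1 and 3). Unless those games can be solved in polynomial time, KL is thus the only tractable member of the Cressie–Read family. Finally, we show that KL balls are hard, and that removing the polynomial dependence on $\beta$ would give a polynomial-time algorithm for mean-payoff games (Theorem 4).

Further related work and all proofs are in the appendix.

## 2 Problem Settings and Preliminaries

**Markov Decision Processes (MDPs).** We consider a finite MDP $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ with $n=|\mathcal S|$ states and rewards in $[0,1]$. Its horizon is $H=1/(1-\gamma)$. We write $N_{s,a}$ for the support of $P_{s,a}$ and $p_{\min}$ for the smallest positive transition probability.

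**Soft Robust MDPs and Risk-Sensitive MDPs.** A penalty $D(q,p)\ge0$ is convex and lower semicontinuous in $q$, vanishes at $q=p$, and is infinite unless $q\ll p$. The optimal soft robust value is
$$V^\star(s)=\sup_\pi\inf_{\{\widehat P_t\}}\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\gamma D(\widehat P_{t;s_t,a_t},P_{s_t,a_t})\big)\,\Big|\,s_0=s\Big].$$
Define the one-step certainty equivalent and the Bellman operator by
$$\mathcal E_{s,a}(V)=\min_{q\in\Delta(N_{s,a})}\{q\cdot V+D(q,P_{s,a})\},\qquad [\mathcal TV](s)=\max_a\{r(s,a)+\gamma\mathcal E_{s,a}(V)\}.$$
The function $-\mathcal E_{s,a}$ is the convex risk measure dual to $D$. By Theorem 2 of Zhang et al. (2024), $V^\star$ is the unique fixed point of $\mathcal T$. Likewise, the value $V^\pi$ of a deterministic policy is the fixed point of the operator $\mathcal T^\pi$ obtained by setting $a=\pi(s)$.

Each $\mathcal E_{s,a}$ is monotone, vanishes at zero and commutes with adding constants. Hence $\mathcal T$ is a monotone $\gamma$-contraction that preserves $[0,H]^{\mathcal S}$.

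**Divergence Penalties.** For $\beta>0$ and $q\ll p$, the $\phi$-divergence penalty is
$$D(q,p)=\beta^{-1}\sum_{s':\,p(s')>0}p(s')\,\phi\big(q(s')/p(s')\big).$$

**Definition 1 (Regular divergence).** A function $\phi\in C^2(0,\infty)$ is *regular with exponents* $(\lambda_0,\lambda_\infty)$ if the following hold.

1. $\phi(1)=\phi'(1)=0$ and $\phi''>0$.
2. Up to positive constant factors, $x\phi''(x)$ equals $x^{\lambda_0}$ on $(0,1]$ and $x^{\lambda_\infty}$ on $[1,\infty)$.
3. At rational $x$, both $\phi(x)$ and $\phi'(x)$ can be computed to accuracy $2^{-k}$ in time polynomial in $k$ and the bit length of $x$.

We set $\phi(0)=\lim_{x\downarrow0}\phi(x)$, which may be infinite.

**The Planning Problem.** Fix $\phi$. An instance of $\mathrm{Plan}(\phi)$ consists of rational $\mathcal M$, $\beta>0$ and $\epsilon\in(0,1)$, of total binary length $L$. The output is a vector $\widehat V$ and a deterministic policy $\pi$ with
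$$\|\widehat V-V^\star\|_\infty\le\epsilon,\qquad V^\pi\ge V^\star-\epsilon.$$
Each of $H$, $1/\epsilon$ and $1/p_{\min}$ can be exponential in $L$.

**Simple Stochastic Games (SSGs).** An SSG is a directed graph with two sinks, which pay $0$ and $1$. Every other vertex has two successors, and the next move is chosen by a maximizer, a minimizer or a fair coin. The task is to decide whether the value of a given vertex exceeds $1/2$. A problem is *SSG-hard* if this task reduces to it in polynomial time. Mean-payoff games reduce to SSGs (Zwick and Paterson, 1996).

**Other notations:** Inequalities and maxima between vectors are coordinatewise, and scalars are identified with constant vectors.

## 3 Complexity Dichotomy for Soft RMDPs

**Theorem 1 (Dichotomy).** *Let $\phi$ be regular with exponents $(\lambda_0,\lambda_\infty)$.*

1. *If $-1\le\lambda_0\le0$ and $\lambda_\infty=0$, then $\mathrm{Plan}(\phi)$ has a deterministic algorithm whose running time is polynomial in $L$ and $\beta$.*
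2. *Otherwise $\mathrm{Plan}(\phi)$ is SSG-hard, even with two actions and with $\beta$ equal to a constant that depends only on $\phi$.*

Part 1 follows from Corollary 1, and part 2 is Theorem 3. The table applies the theorem to common penalties.

| Penalty | $\phi(x)$ | $x\phi''(x)$ | Complexity |
|---|---|---|---|
| KL | $x\log x-x+1$ | $1$ | polynomial |
| Symmetrized KL | $(x-1)\log x$ | $1+1/x$ | polynomial |
| $\chi^2$ | $(x-1)^2$ | $2x$ | SSG-hard |
| Squared Hellinger | $(\sqrt x-1)^2$ | $1/(2\sqrt x)$ | SSG-hard |
| Reverse KL | $x-1-\log x$ | $1/x$ | SSG-hard |
| Jensen–Shannon | $x\log x-(1+x)\log\frac{1+x}2$ | $1/(1+x)$ | SSG-hard |
| Cressie–Read, rational $k\ne0,1$ | $\frac{x^k-kx+k-1}{k(k-1)}$ | $x^{k-1}$ | SSG-hard |

**Remark 1.** Up to scaling, all these penalties agree to second order at the nominal model. Their complexity is decided by how they price very small and very large likelihood ratios.

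**Remark 2.** The duals of divergence penalties are the optimized certainty equivalents (Ben-Tal and Teboulle, 2007). Theorem 1 therefore also classifies the corresponding risk-sensitive MDPs. For example, recursive entropic risk is tractable, while recursive monotone mean–variance, the dual of $\chi^2$, is SSG-hard.

## 4 Polynomial-Time Planning for Soft RMDPs

The algorithm works for any penalty with the following two properties.

**Assumption 1 (Concavity in Z).** There is $b>0$ such that, for every $(s,a)$, the function
$$\Psi_{s,a}(Z)=\exp\big(-b\,\mathcal E_{s,a}(-b^{-1}\log Z)\big)$$
is concave on $(0,\infty)^{\mathcal S}$.

**Assumption 2 (Bounded price of a successor).** There is $R\ge0$ such that $\mathcal E_{s,a}(V)\le V(s')+R$ for all $(s,a)$, all $s'\in N_{s,a}$ and all $V\in[0,H]^{\mathcal S}$.

The first assumption limits how sharply the adversary reacts to small differences in value. The second says that it can always exploit large differences.

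**Lemma 1.** *For regular $\phi$, each $\mathcal E_{s,a}$ can be evaluated at a rational vector to accuracy $2^{-k}$ in time polynomial in $L$, $k$ and the bit length of the vector. If moreover*
$$0<c\le x\phi''(x)\le C(1+1/x)\quad\text{on }(0,1/p_{\min}],\tag{1}$$
*then Assumptions 1 and 2 hold with $b=\beta/c$ and $R=1+C\beta^{-1}\lceil\log_2(H/p_{\min})\rceil$.*

### 4.1 Windowed Z-Programming

**The Z-function.** For the KL penalty, $Z^\star=e^{-\beta V^\star}$ is the largest solution of the convex constraints
$$Z(s)\le e^{-\beta r(s,a)}\,(P_{s,a}\cdot Z)^\gamma\qquad\text{for all }s,a.$$
This alone does not give a polynomial-time algorithm. Two absorbing states with rewards $0$ and $1$ have Z-values in the ratio $e^{\beta H}$. Resolving both takes about $\beta H$ bits of absolute precision, under any common rescaling.

**Retirement.** Suppose that values $h\in[0,H]^{\mathcal S\setminus U}$ have been fixed outside a set $U$. For $V\in\mathbb R^U$, let $\mathcal T^hV$ be the restriction of $\mathcal T(V,h)$ to $U$, and let $V^h$ be the fixed point of $\mathcal T^h$. For $t\in[0,H]$, let $V_t$ be the fixed point of
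$$\mathcal F_tV=\max\{t,\mathcal T^hV\}.$$
This is the value when the agent may stop at any state of $U$ and collect $t$. We have $V_0=V^h$ and $V_H=H$.

Retirement lifts all values in $U$ to at least $t$. The next lemma shows that it has no effect at states whose value is well above $t$.

**Lemma 2 (Exactness above the retirement level).** *Under Assumption 2, if $V_t(s)>t+n(R+1)$, then $V_t(s)=V^h(s)$.*

**Solving within a window.** Let $B=n(R+1)+2$. When $V_t$ lies in $[t,t+B]^U$, its Z-function needs only about $bB$ bits of range, and convex programming becomes efficient.

**Lemma 3 (Window subroutine).** *Suppose that Assumption 1 holds and that each $\mathcal E_{s,a}$ can be evaluated in polynomial time. For $\xi\in(0,1)$ there is a deterministic procedure $\mathrm{Window}(t)$ that solves one convex program and either fails or returns $\widehat V$ with $\|\widehat V-V_t\|_\infty\le\xi$. It does not fail if $\max_sV_t(s)\le t+B$. Its running time is polynomial in $bB$, $\log(1/\xi)$ and the bit length of its data.*

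Bisection on $t$ now finds a window that $V_t$ nearly fills or exceeds, and for which the subroutine succeeds. Lemma 2 then applies to the highest state.

> **Algorithm 1: Windowed Z-Programming**
>
> 1. **Input:** $\mathcal M$, $b$, $R$, $\epsilon$.
> 2. **Initialize:** $U=\mathcal S$ and $\xi=\epsilon/(4nH)$.
> 3. **While** $U\neq\emptyset$:
>    - If $\mathrm{Window}(0)$ succeeds, set $h$ on $U$ to its output, clipped to $[0,H]$, and go to step 4.
>    - Set $t_-=0$ and $t_+=H$.
>    - While $t_+-t_->1$, run $\mathrm{Window}$ at the midpoint. Move $t_+$ to the midpoint on success, and move $t_-$ there on failure.
>    - Let $\widehat V=\mathrm{Window}(t_+)$ and pick $s\in\arg\max_U\widehat V$.
>    - Set $h(s)$ to $\widehat V(s)$, clipped to $[0,H]$, and remove $s$ from $U$.
> 4. **Output:** $h$, and a deterministic policy $\pi$ with $\mathcal T^\pi h\ge\mathcal Th-\xi$.

### 4.2 Computational complexity

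**Theorem 2 (Complexity of Windowed Z-Programming).** *Suppose that Assumptions 1 and 2 hold with rational $b$ and $R$, whose bit lengths are counted in $L$. Suppose also that each $\mathcal E_{s,a}$ can be evaluated in polynomial time. Then the output of Algorithm 1 satisfies*
$$\|h-V^\star\|_\infty\le\epsilon,\qquad V^\pi\ge V^\star-\epsilon.$$
*The algorithm solves at most $n(\lceil\log_2H\rceil+2)$ convex programs and runs in time polynomial in $L$ and $b(R+1)$.*

**Corollary 1.** *Let $\phi$ be regular with $-1\le\lambda_0\le0$. Then $\mathrm{Plan}(\phi)$ can be solved in time polynomial in $L$, $\beta$ and $p_{\min}^{-|\lambda_\infty|}$.*

Indeed, (1) holds with $1/c$ and $C$ of order at most $p_{\min}^{-|\lambda_\infty|}$, and Lemma 1 gives
$$b(R+1)=\big(2\beta+C\lceil\log_2(H/p_{\min})\rceil\big)/c.$$
Taking $\lambda_\infty=0$ proves part 1 of Theorem 1. The corollary also shows that the Hellinger, Jensen–Shannon and reverse KL penalties are tractable on instances where $1/p_{\min}$ is polynomially bounded.

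**Remark 3 (Comparison and Discussions).** The policy gradient bound of Zhang et al. (2024) has order at least $H^4/\epsilon^2$. Value iteration, which is the planner used in recent work on recursive entropic risk (Bahrami et al., 2026), takes order $H\log(H/\epsilon)$ steps. Corollary 1 improves the dependence on $H$ exponentially. The range $e^{\beta H}$ of the Z-function also appears in the sample complexity bound of Zhang et al., and Mortensen and Talebi (2025) showed that an exponential factor is statistically unavoidable. For computation with a known model, even its logarithm $\beta H$ can be avoided.

## 5 Hardness of the Remaining Penalties

**Theorem 3 (SSG-hardness).** *Let $\phi$ be regular, and suppose that at least one of the following holds:*
$$\text{(A) }\lambda_0>0,\qquad\text{(B) }\lambda_\infty<0,\qquad\text{(C) }\lambda_\infty>0,\qquad\text{(D) }\lambda_0<-1.$$
*Then $\mathrm{Plan}(\phi)$ is SSG-hard, even with two actions and with $\beta$ equal to a constant that depends only on $\phi$. In case (A) this holds even with $p_{\min}\ge1/3$.*

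To simulate a game we need three operations: maximum, minimum and average. The agent supplies the maximum. A fair coin acts as an average when its two outcomes have nearly equal values, and as a minimum when they are far apart. The difficulty is to obtain both at the same scale, with one smooth penalty and one weight.

A self-loop provides the missing operation. Its reward determines the likelihood ratio at which the adversary operates, and hence which part of $\phi$ matters. In cases (A) and (B), $\phi$ is nearly linear at one end, and the loop computes a minimum of nearly equal values. In cases (C) and (D), $\phi$ is strongly curved at one end, and the loop computes an average of distant values, plus a large offset that a second state cancels.

The positive result for KL is also sensitive to changes in the problem.

**Theorem 4 (Limits of KL tractability).**

1. *For every fixed rational $\varrho>0$, planning with the uncertainty sets $\{q:\mathrm{KL}(q\|P_{s,a})\le\varrho\}$ is SSG-hard.*
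2. *Planning with the penalties $\beta_{s,a}^{-1}\mathrm{KL}$ is SSG-hard when $\beta_{s,a}\in\{1,\beta'\}$, where $\beta'<1$ is given in binary.*
3. *If the KL-soft problem with a single weight $\beta$ can be solved in time polynomial in $L$ alone, then mean-payoff games can be solved in polynomial time.*

Together with Corollary 1, part 1 gives a complexity-theoretic form to the view of Zhang et al. (2024) that KL penalties are more tractable than KL constraints.

## 6 Conclusions and Discussions

KL-soft RMDPs can be solved at every discount factor in time polynomial in the input length and $\beta$. The same holds for regular divergences whose curvature lies between those of KL and symmetrized KL. Every other regular divergence can simulate simple stochastic games. The computational advantage therefore depends on the choice of divergence as well as on the use of a penalty.

Several limitations remain. The hardness results are reductions, so they separate the two sides only if SSGs have no polynomial-time algorithm. The classification assumes power-law curvature and keeps the adversary within the nominal support. When $\lambda_\infty<0$ one could instead allow it to leave the support at a finite price, and we do not treat that model. Finally, Algorithm 1 uses general-purpose convex optimization, and we have not optimized its degree. A practical interior-point version for KL is a natural next step.

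## A More Related Works

**Convex formulations of RMDPs:** The closest work is that of Grand-Clément and Petrik (2022), who regularize the agent's policy and obtain convex constraints by an exponential change of variables. A recent preprint (arXiv:2612.36835) centers that formulation to control its scale and develops first-order methods. In our setting the convexity comes from the adversary's penalty, and the agent is not regularized. The exponential transformation goes back to Howard and Matheson (1972), and concavity arguments are standard for recursive utilities (Marinacci and Montrucchio, 2010). Our algorithmic contribution is the reduction to convex programs of polynomial bit length.

**Undiscounted exponential utility:** Without discounting, the constraints on $Z$ are linear for total reward and give an eigenvalue problem for average reward. This underlies the algorithms of Denardo and Rothblum (1979), Blondel and Nesterov (2009), Akian et al. (2019) and Baier et al. (2023). Discounting introduces the power $\gamma$ and allows value differences of order $H$.

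**RMDPs and stochastic games:** The relation between the two models is classical (Iyengar, 2005). Chatterjee et al. (2024) use it for polytopic uncertainty, and Hansen et al. (2013) give strongly polynomial bounds for games at a fixed discount factor. SSG-hardness is immediate when each state–action pair may have its own uncertainty set. Theorem 3 uses a single smooth penalty and weight throughout. Our convention $q\ll p$ follows Panaganti et al. (2024), who study learning with such penalties.

**Other related works:** Retirement options appear in Whittle's (1980) treatment of the Gittins index. Fixing the extreme value first is in the spirit of Dijkstra's algorithm. The path argument in Lemma 2 resembles the bound on finite credits in energy games (Brim et al., 2011).

## B Proof of Lemma 1

Fix $(s,a)$ and write $p=P_{s,a}$, $D(q)=D(q,p)$ and $\mathcal E=\mathcal E_{s,a}$.

**Evaluation.** Replacing $q$ by $(1-u)q+up$ does not increase $D$, by convexity. It changes $q\cdot V$ by at most $2u\|V\|_\infty$. Up to this error we may therefore minimize over the simplex $\{q\ge up\}$. All likelihood ratios there lie in $[u,1/p_{\min}]$. By regularity, the Lipschitz constant of the objective is polynomial in $1/u$, $1/p_{\min}$, $1/\beta$ and $\|V\|_\infty$. Choose $u$ exponentially small and apply Lemma 6 of Appendix F.

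**Assumption 1.** Fix $W$ and let $q^W$ attain $\mathcal E(W)$. By (1), $\phi'(x)\to-\infty$ as $x\downarrow0$, so $q^W$ is in the relative interior of the simplex. Also by (1), the function
$$q\mapsto q\cdot W+D(q)-b^{-1}\mathrm{KL}(q\|q^W)$$
is convex. It is stationary on the simplex at $q^W$, so its minimum is $\mathcal E(W)$. For every $V$, the Gibbs variational formula then gives
$$\begin{aligned}\mathcal E(V)&\ge\mathcal E(W)+\min_q\{q\cdot(V-W)+b^{-1}\mathrm{KL}(q\|q^W)\}\\&=\mathcal E(W)-b^{-1}\log\sum_{s'}q^W(s')e^{-b(V(s')-W(s'))}.\end{aligned}$$
With $Z=e^{-bV}$, this reads
$$\Psi_{s,a}(Z)\le e^{-b\mathcal E(W)}\sum_{s'}q^W(s')e^{bW(s')}Z(s'),$$
with equality at $Z=e^{-bW}$. Thus $\Psi_{s,a}$ is a pointwise minimum of linear functions and is concave.

**Assumption 2.** Let $q=(1-1/H)\delta_{s'}+p/H$. For $V\in[0,H]^{\mathcal S}$ we have $q\cdot V\le V(s')+1$. Integrating (1) twice from $1$ gives $\phi(x)\le C(x-1)\log x$ on $(0,1/p_{\min}]$. All ratios $q/p$ lie in $[1/H,1/p_{\min}]$, so
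$$\beta D(q)\le C\big(\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)\big)\le C\log(H/p_{\min}).\qquad\blacksquare$$

## C Proof of Theorem 2

The operators $\mathcal T^h$ and $\mathcal F_t$ preserve $[0,H]^U$ and satisfy the comparison principle, Lemma 5. For $t\le t'$ we have $\mathcal F_tV_{t'}\le V_{t'}$. Hence
$$V^h=V_0\le V_t\le V_{t'}.\tag{2}$$

### C.1 Proof of Lemma 2

For $x\in U$, let $\pi(x)$ attain the maximum in $[\mathcal T^hV_t](x)$. Draw an edge from $x$ to each $x'\in N_{x,\pi(x)}\cap U$. If $V_t(x)>t$, then Assumption 2 gives, for every such edge,
$$V_t(x)=r(x,\pi(x))+\gamma\mathcal E_{x,\pi(x)}(V_t,h)\le V_t(x')+R+1.$$

Let $U'$ be the set of states reachable from $s$, including $s$. Each is reached by a path of fewer than $n$ edges. Since $V_t(s)>t+n(R+1)$, induction along such a path shows that $V_t>t$ throughout $U'$.

Under $\pi$, all successors of $U'$ lie in $U'\cup(\mathcal S\setminus U)$. So $\mathcal T^\pi$ with boundary values $h$ defines an operator on $\mathbb R^{U'}$. Since no state of $U'$ retires, the fixed point of this operator is the restriction of $V_t$. The operator maps $V^h$ to a vector at most $V^h$. Lemma 5 gives $V_t\le V^h$ on $U'$, and (2) gives equality. $\blacksquare$

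### C.2 Proof of Lemma 3

**Step 1: The convex program.** Set
$$\zeta=2^{-\lceil2bB\rceil}\le e^{-bB},\qquad \nu=\frac{\min\{1,b\}\,\zeta\xi}{32H},\qquad\Lambda=\frac{8n^2H}{\zeta\nu}.$$
For $Z\in[\zeta,1]^U$, put $V(Z)=t-b^{-1}\log Z$ and
$$\Phi_s(Z)=e^{-b([\mathcal F_tV(Z)](s)-t)}=\min\Big\{1,\ \min_a e^{b(t-r(s,a))}\,\Psi_{s,a}(e^{-bt}Z,e^{-bh})^\gamma\Big\}.$$
The second expression and Assumption 1 show that $\Phi_s$ is concave. In the first expression the exponent is nonpositive and $\mathcal F_t$ is nonexpansive. So $\Phi_s$ is $\zeta^{-1}$-Lipschitz in the sup norm and can be evaluated to any absolute accuracy in polynomial time. The numbers $e^{-bh}$ are never formed.

The function
$$f(Z)=-\sum_{s\in U}Z_s+\Lambda\max_{s\in U}\big(Z_s-\Phi_s(Z)\big)_+$$
is convex. Use Lemma 6 to find a $\nu$-minimizer $\widehat Z$ over $[\zeta,1]^U$. Let $\widehat V$ be $V(\widehat Z)$ rounded to accuracy $\xi/(16H)$. Compute the residual $\|\mathcal F_t\widehat V-\widehat V\|_\infty$ to accuracy $\xi/(4H)$. Return $\widehat V$ if the computed number is at most $\xi/(2H)$, and fail otherwise. This takes the stated time.

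**Step 2: A returned vector is accurate.** Its true residual is less than $\xi/H$, so Lemma 5 gives $\|\widehat V-V_t\|_\infty\le\xi$.

**Step 3: The procedure succeeds when $V_t$ fits in the window.** In that case $Z^\circ=e^{-b(V_t-t)}$ lies in the box, and $f(Z^\circ)=-\sum_sZ^\circ_s$. Let $\theta=\max_s(\widehat Z_s-\Phi_s(\widehat Z))_+$. From $f(\widehat Z)\le f(Z^\circ)+\nu$ we get
$$\sum_s(\widehat Z_s-Z^\circ_s)\ge-\nu,\qquad\theta\le\frac{2n}\Lambda=\frac{\zeta\nu}{4nH}.\tag{3}$$
Therefore $\Phi_s(\widehat Z)\ge\widehat Z_s(1-\theta/\zeta)\ge\widehat Z_se^{-2\theta/\zeta}$, which means
$$\mathcal F_tV(\widehat Z)\le V(\widehat Z)+\frac{2\theta}{b\zeta}.$$
Lemma 5 gives $V_t\le V(\widehat Z)+2H\theta/(b\zeta)$. Hence
$$Z^\circ\ge\widehat Ze^{-2H\theta/\zeta}\ge\widehat Z-\frac{\nu}{2n}.$$

Together with the first inequality in (3), this gives $\|\widehat Z-Z^\circ\|_\infty\le2\nu$. It follows that
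$$\|V(\widehat Z)-V_t\|_\infty\le\frac{2\nu}{b\zeta}\le\frac{\xi}{16H}.$$
Thus $\widehat V$ is within $\xi/(8H)$ of $V_t$, its residual is at most $\xi/(4H)$, and the test accepts it. $\blacksquare$

### C.3 Proof of Theorem 2

Consider a round in which $\mathrm{Window}(0)$ fails. Since $V_H=H$, $\mathrm{Window}(H)$ succeeds. So the bisection ends with failure at $t_-$, success at $t_+$ and $t_+-t_-\le1$. By (2) and Lemma 3,
$$\max V_{t_+}\ge\max V_{t_-}>t_-+B\ge t_++n(R+1)+1.$$
The selected state $s$ is within $2\xi\le1$ of this maximum. Lemma 2 gives $V_{t_+}(s)=V^h(s)$, so the value assigned to $s$ is within $\xi$ of $V^h(s)$. If instead $\mathrm{Window}(0)$ succeeds, the same bound holds at every state of $U$.

Suppose that the values fixed before the round are within $\delta$ of $V^\star$. On $U$ we then have
$$\mathcal T^h(V^\star+\delta)\le V^\star+\delta,\qquad \mathcal T^h(V^\star-\delta)\ge V^\star-\delta.$$
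By Lemma 5, $V^h$ is within $\delta$ of $V^\star$. Each round thus adds at most $\xi$ to the error, and at the end $\|h-V^\star\|_\infty\le n\xi\le\epsilon$.

The output policy satisfies $\mathcal T^\pi h\ge\mathcal Th-\xi\ge h-(2n+1)\xi$. Lemma 5 gives
$$V^\pi\ge h-(2n+1)H\xi\ge V^\star-4nH\xi=V^\star-\epsilon.$$

There are at most $n$ rounds, each with at most $\lceil\log_2H\rceil+2$ calls. The stored values are rounded to a fixed accuracy and so have polynomial bit length. Finally, $bB\le3nb(R+1)$, and Lemma 3 gives the running time. $\blacksquare$

## D Proof of Theorem 3

### D.1 From gadgets to games

Replace $V$ by $\beta(V-H/2)$. The penalty then has weight one, and rewards range over $[-\beta/2,\beta/2]$. It suffices to construct instances of this normalized problem whose rewards are bounded by a constant depending only on $\phi$. A *sink of value $K$* is an absorbing state with reward $K/H$. States described without a choice have two identical actions.

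Let $\eta>0$ be small. Throughout this appendix, $c$, $C$ and $O(\cdot)$ depend only on $\phi$. Parameters are chosen in the order listed, with $H\ge2$ last. Every requirement that a parameter be small or large can be met at size $\eta^{O(1)}$ or $\eta^{-O(1)}$, because $\phi''$ follows power laws. We take $H$ and all probabilities to be rational. Rewards are rounded at the end.

A *gadget* is a fragment of an MDP with one entry and two exits. Given exit values $y=(y_1,y_2)$, its Bellman equations determine an entry value $G(y)$, which is continuous and monotone in $y$. The gadget *implements* $\mathrm{op}\in\{\max,\min,\mathrm{avg}\}$ *at scale* $\omega$ if
$$|G(y)-\mathrm{op}(y)|=O(\eta\omega)\qquad\text{for all }y\in[-\omega,2\omega]^2.$$
If two successors of a state coincide when gadgets are connected, we add their probabilities. By convexity of $\phi$, this does not change the certainty equivalent.

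**Lemma 4.** *Suppose that for every small $\eta$ the three operations can be implemented at a common scale $\omega$ and a common horizon $H$. Suppose also that $\omega$, $H$ and the gadgets, with rewards to $k$ bits, are computable in time polynomial in $\log(1/\eta)$ and $k$. Then planning is SSG-hard.*

*Proof.* We use the following facts from Condon (1992). It suffices to treat *stopping* games, in which every pair of positional strategies reaches a sink almost surely. The value vector $v\in[0,1]^m$ of such a game on $m$ vertices satisfies $v_i=\mathrm{op}_i(v_j,v_k)$, where $j,k$ are the successors of $i$. Its entries are rationals with denominator at most $4^m$. An estimate with error less than $4^{-m}/4$ therefore decides whether $v_i>1/2$.

Let $\tau_i$ be the largest expected time to reach a sink from $i$, over all strategy pairs. It is zero at sinks. It equals $1+\max(\tau_j,\tau_k)$ at player vertices and $1+\mathrm{avg}(\tau_j,\tau_k)$ at random vertices. Under any positional pair, a sink is reached within $m$ steps with probability at least $2^{-m}$. Hence $\tau\le m2^m$.

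Replace each vertex by its gadget, and give the two sinks values $0$ and $\omega$. Let $\mathbf G$ be the resulting map on entry values. Every fixed point of $\mathbf G$ extends to a solution of the full Bellman equation. So $\mathbf G$ has exactly one fixed point, namely the optimal value at the entries.

Let $\eta'\omega$ bound the gadget errors. Choose $\eta=2^{-O(m)}$ so that $\eta'm2^m\le4^{-m}/16$. Then $v\pm\eta'\tau\in[-1,2]^m$, and
$$\mathrm{op}_i(v+\eta'\tau)\le v_i+\eta'(\tau_i-1),\qquad \mathrm{op}_i(v-\eta'\tau)\ge v_i-\eta'(\tau_i-1).$$
By monotonicity, $\mathbf G$ maps the box $[\omega(v-\eta'\tau),\,\omega(v+\eta'\tau)]$ into itself. By Brouwer's theorem its fixed point lies in this box, and so is within $\omega4^{-m}/16$ of $\omega v$.

Round the rewards to accuracy $\omega4^{-m}/(16H)$. By Lemma 5 this changes the values by at most $\omega4^{-m}/16$. Solving the instance to that same accuracy determines $v$ within $3\cdot4^{-m}/16$. $\blacksquare$

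### D.2 Basic gadgets

**Choice.** A state with reward zero and two deterministic actions has $G(y)=\gamma\max(y)$. For $H\ge1/\eta$ it implements $\max$ at every scale.

**Coin.** A state with reward zero and nominal probabilities $(1/2,1/2)$ has $G=\gamma\mathcal E$, where
$$\mathcal E(y)=\mathrm{avg}(y)+\tfrac12\min_{0\le u\le1}\big\{-u|y_1-y_2|+\phi(1+u)+\phi(1-u)\big\}.$$
Since $\phi(1+u)\ge cu^2$ on $[0,1]$, we have $|\mathcal E(y)-\mathrm{avg}(y)|\le C\omega^2$. So the coin implements $\mathrm{avg}$ at scale $\omega=\eta$.

Taking $u=1-\eta$ gives
$$0\le\mathcal E(y)-\min(y)\le2\eta\omega+\phi(2)+\phi(\eta).$$
So the coin implements $\min$ at every scale
$$\omega\ge\big(1+\phi(2)+\phi(\eta)\big)/\eta.\tag{4}$$

**Loop.** Consider a state with reward $r$ that returns to itself with probability $1-2p$ and takes each exit with probability $p$. Write $q=(q_0,q_1,q_2)$ for the adversary's choice and $D(q)$ for its penalty. The value of the state is the unique zero of the strictly decreasing function
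$$F(t)=r-t/H+\gamma\min_q\{q_1(y_1-t)+q_2(y_2-t)+D(q)\}.$$
For constants $d$, $w$ and $\delta$ to be chosen, define
$$J(q)=D(q)-d-w(q_1+q_2),\qquad\mu(e)=\min_q\{q_1e_1+q_2e_2+J(q)\},$$
and set $r=\delta-\gamma d$. Then
$$F(w+z)=\delta-(w+z)/H+\gamma\,\mu(y_1-z,\,y_2-z).\tag{5}$$

### D.3 Cases (A) and (B): a minimum at small scale

Take $\omega=\eta$, so that only $\min$ is missing. By symmetry, assume $y_1\le y_2$. We choose $d,w=O(1)$ and a small $u>0$, and set $\delta=u\eta^2/8$, so that
$$\mu(y-y_1)\ge-\delta/2,\qquad\mu(y-y_1-\eta^2)\le-u\eta^2/2.\tag{6}$$

**Case (A): $\lambda_0>0$.** Here $\phi''$ is integrable at zero. So $\phi'$ extends to $[0,3]$ and is Hölder continuous there with exponent $\alpha=\min\{\lambda_0,1\}$. Take
$$p=1/3,\qquad d=D(1,0,0),\qquad w=\phi'(0)-\phi'(3).$$
Then $J$ is $D$ minus its tangent plane at $(1,0,0)$. Hence $J\ge0$, which gives the first inequality in (6).

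Also $J(1-u,u,0)\le Cu^{1+\alpha}$. Choose $u$ with $Cu^\alpha\le\eta^2/2$. The point $(1-u,u,0)$ then gives the second inequality.

**Case (B): $\lambda_\infty<0$.** Here $w=\lim_{x\to\infty}\phi'(x)$ is finite. Take $d=0$ and $\alpha=\min\{-\lambda_\infty,1/2\}$. For $x\ge1$ we have $0\le w-\phi'(x)\le Cx^{-\alpha}$. Integrating gives
$$\phi(x)\ge wx-C(1+x^{1-\alpha})\quad(x\ge0),\qquad\phi(x)\le wx\quad(x\ge1).$$
The first bound implies $J\ge-Cp^\alpha$ everywhere. The second implies $J(1-u-p,u,p)\le Cu^2$ whenever $p\le u\le1/4$.

Choose $u\le1/4$ with $Cu\le\eta^2/4$. Then choose $p$ with $Cp^\alpha\le\delta/2$ and $3p\le u\eta^2/4$. The first inequality in (6) follows at once. For the second, the point $(1-u-p,u,p)$ gives
$$\mu(y-y_1-\eta^2)\le-u\eta^2+3p+Cu^2\le-u\eta^2/2.$$

**Conclusion.** For large $H$, (5) and (6) give $F(w+y_1)>0>F(w+y_1+\eta^2)$. The loop therefore has value in $w+\min(y)+[0,\eta^2]$. Add an entry state with reward $-\gamma w$ that moves deterministically to the loop. The resulting gadget implements $\min$ at scale $\eta$.

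All rewards are $O(1)$. The limits defining $d$ and $w$ are approached at polynomial rates, so they can be computed in polynomial time. Lemma 4 applies. In case (A), every positive transition probability is at least $1/3$.

### D.4 Cases (C) and (D): an average at large scale

Take an integer $\omega=\eta^{-O(1)}$ satisfying (4), so that only $\mathrm{avg}$ is missing.

**Step 1: An average with an offset.** Choose a rational $X\ge2$ in case (C), or $X\le1/2$ in case (D), such that $x\phi''(x)\ge20\omega/\eta$ on $[X/2,2X]$. Then
$$|\phi'((1\pm\eta)X)-\phi'(X)|\ge10\omega.\tag{7}$$
For small $p$, let $u=pX$, $q^\circ=(1-2u,u,u)$ and $x_0=(1-2u)/(1-2p)$. Set
$$w=\phi'(X)-\phi'(x_0),\qquad d=D(q^\circ)-2uw,\qquad\delta=0.$$
Take $p$ small enough that $p,u\le1/4$, $|\phi'(x_0)|\le1$ and $|d|\le1$. By (7), $w\ge9\omega$ in case (C) and $w\le-9\omega$ in case (D).

Now $J$ is $D$ minus its tangent plane at $q^\circ$. With $j(x)=\phi(x)-\phi(X)-\phi'(X)(x-X)\ge0$, we have
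$$J(q^\circ)=0,\qquad J(q)\ge p\,j(q_1/p)+p\,j(q_2/p).$$
If $|e_i|\le10\omega$, then by (7) the minimizer of $xe_i+j(x)$ lies in $[(1-\eta)X,(1+\eta)X]$. The minimum is therefore at least $Xe_i-10\eta\omega X$. It follows that
$$u(e_1+e_2)-20u\eta\omega\le\mu(e)\le u(e_1+e_2).$$

For large $H$, expression (5) is thus positive at $z=\mathrm{avg}(y)-11\eta\omega$ and negative at $z=\mathrm{avg}(y)+11\eta\omega$. The loop has value $w+z$, where
$$|z-\mathrm{avg}(y)|\le11\eta\omega,\qquad|z|\le3\omega.$$

**Step 2: Cancelling the offset.** The offset $w$ is too large to cancel with a reward. Instead, add an entry state with reward zero. It moves to the loop with probability $1-p'$, and to a sink of value $w+K$ with probability $p'$. Define
$$D_1(q)=(1-p')\phi\Big(\frac{1-q}{1-p'}\Big)+p'\phi\Big(\frac q{p'}\Big),\qquad g(K)=\min_{0\le q\le1}\{qK+D_1(q)\}.$$
The entry value is $\gamma\big(w+z+g(K-z)\big)$. The function $g$ is concave, nondecreasing and $1$-Lipschitz, with $g(0)=0$. Its derivative is the unique minimizing $q$.

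We choose $p'$ so that two properties hold:

- (i) $g$ takes the value $-w$ at a point of size $\eta^{-O(1)}$.
- (ii) Whenever $|g(K)+w|\le\eta\omega$, we have $g'\le\eta$ on $[K-3\omega,\infty)$.

By (i), bisection finds a $K$ with $|g(K)+w|\le\eta\omega$ in polynomial time. By (ii), the entry value is then $\gamma(z+O(\eta\omega))$, so the gadget implements $\mathrm{avg}$.

*Case (C).* Let $p'<\eta/2$ and $K_1=-D_1'(\eta)<0$, so that $g'(K_1)=\eta$. Since $D_1(p')=D_1'(p')=0$,
$$-g(K_1)=\int_{p'}^\eta qD_1''(q)\,dq\ge\int_{\eta/2}^\eta\frac q{p'}\,\phi''\Big(\frac q{p'}\Big)dq\ge c\eta\Big(\frac\eta{2p'}\Big)^{\lambda_\infty}.$$
Choose $p'$ so that the right side is at least $w+4\omega$. Then $g$ takes the value $-w$ on $[K_1,0]$, which proves (i). If $|g(K)+w|\le\eta\omega$, then $g(K)-g(K_1)\ge3\omega$, so $K-3\omega\ge K_1$. Concavity gives (ii).

*Case (D).* Let $p'=\eta$, so that $g'\le\eta$ on $[0,\infty)$. For $K\ge0$ and $x_1\le1/2$, splitting according to whether $q/p'\ge x_1$ gives
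$$g(K)\ge\eta\min\{x_1K,\ \phi(x_1)\}\ge\eta\min\{x_1K,\ cx_1^{1+\lambda_0}\}.$$
Since $1+\lambda_0<0$, choosing $x_1$ small and then $K$ large makes this exceed $|w|$. This proves (i). If $|g(K)+w|\le\eta\omega$, then $g(K)\ge8\omega$ and hence $K\ge8\omega$. This proves (ii).

Finally, take $H$ large enough that all sink rewards have absolute value at most one. All rewards are then $O(1)$, and Lemma 4 completes the proof of Theorem 3. $\blacksquare$

## E Proof of Theorem 4

For parts 1 and 2, replace $V$ by $V-H/2$, so that rewards lie in $[-1/2,1/2]$. The choice gadget and the proof of Lemma 4 apply unchanged.

**Part 1.** Take $\omega=1$. Consider two successors with values $y_1\le y_2$, with nominal probability $p$ on the first. The adversary raises this probability to
$$q(p)=\max\{q:\mathrm{KL}((q,1-q)\|(p,1-p))\le\varrho\}.$$
In particular, $\bar q=q(1/2)>1/2$.

For $\min$, use a fair $\pm1$ random walk with an odd number $k$ of steps. Its states are the pairs (time, position), all with reward zero. The walk takes exit 1 if it ends below zero, and exit 2 otherwise. Suppose $y_1\le y_2$; the other case is symmetric. By backward induction, the values at each time are nondecreasing in position. It is therefore optimal for the adversary to move down with probability $\bar q$ at every step. By Hoeffding's inequality, the walk then takes exit 2 with probability at most $e^{-2k(\bar q-1/2)^2}$. Taking $k=O(\log(1/\eta))$ and $H\ge k/\eta$ implements $\min$.

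For $\mathrm{avg}$, let $p_*<1/2$ satisfy $q(p_*)=1/2$. By the implicit function theorem, $q$ is Lipschitz near $p_*$. Use a state with reward zero that enters a $\min$ gadget with a rational probability within $\eta$ of $p_*$, and a $\max$ gadget otherwise. The certainty equivalent is $1$-Lipschitz in the successor values, so this state has value
$$\tfrac12\min(y)+\tfrac12\max(y)+O(\eta)=\mathrm{avg}(y)+O(\eta).$$

**Part 2.** Take $\omega=1/\eta$ and $\beta'=\eta^2$. The certainty equivalent of a coin with weight $1$ is within $\log2$ of $\min(y)$. By Hoeffding's lemma, that of a coin with weight $\beta'$ is within $\beta'(3\omega)^2/8$ of $\mathrm{avg}(y)$. Both errors are $O(1)=O(\eta\omega)$.

**Part 3.** Zwick and Paterson (1996) show that the values of a mean-payoff game can be recovered from the discounted game on the same graph, with a discount factor and an accuracy of polynomial bit length. Take the edges of the game as states, and their weights, rescaled to $[0,1]$, as rewards. If an edge ends at a maximizer's vertex, the agent selects the next edge. Otherwise the next edge is nominally uniform.

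At the latter states,
$$0\le\mathcal E_{s,a}(V)-\min_{N_{s,a}}V\le\beta^{-1}\log n.$$
By Lemma 5, $V^\star$ is within $H\beta^{-1}\log n$ of the value of the discounted game. A weight $\beta$ of polynomial bit length makes this error as small as required. $\blacksquare$

## F Auxiliaries

**Lemma 5 (Comparison principle).** *Let $\mathcal F:\mathbb R^U\to\mathbb R^U$ be monotone, with $\mathcal F(V+c)\le\mathcal FV+\gamma c$ for all scalars $c\ge0$. Then $\mathcal F$ has a unique fixed point $V^{\mathcal F}$. Moreover, for every scalar $\delta\ge0$,*
$$\mathcal FV\le V+\delta\ \Longrightarrow\ V^{\mathcal F}\le V+H\delta,\qquad\mathcal FV\ge V-\delta\ \Longrightarrow\ V^{\mathcal F}\ge V-H\delta.$$

*Proof.* The hypotheses make $\mathcal F$ a $\gamma$-contraction in the sup norm. If $\mathcal FV\le V+\delta$, then
$$\mathcal F(V+H\delta)\le V+\delta+\gamma H\delta=V+H\delta.$$
The iterates starting from $V+H\delta$ therefore decrease to $V^{\mathcal F}$. The other implication is symmetric. $\blacksquare$

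**Lemma 6 (Convex minimization from evaluations; Grötschel et al., 1988, Section 4.3).** *Let $\mathcal K$ be a rational box or simplex. Let $f$ be convex on $\mathcal K$, with absolute value and Lipschitz constant at most a given $G\ge2$. Suppose that an oracle evaluates $f$ at rational points to any requested accuracy. Then a rational point of $\mathcal K$ with $f\le\min_{\mathcal K}f+\nu$ can be found deterministically. The running time, the number of oracle calls and the number of requested bits are polynomial in the encoding length of $\mathcal K$, $\log G$ and $\log(1/\nu)$.*

This is the Yudin–Nemirovski theorem on optimization from a weak membership oracle, applied to the truncated epigraph of $f$.
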